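\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lin}{\mathcal L}

\begin{document}

\title{How Many SMOTE Samples Can Pass for Real Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SMOTE adds many synthetic points to the sample that produced them, yet what is known about its distribution concerns one point at a time. We determine when the entire augmented data set is indistinguishable from a larger real one. Take any density on $[0,1]^d$ that is bounded away from zero and infinity. We prove that $n$ real points, shuffled with $m$ points generated from $K$ neighbors, approach an i.i.d.\ sample in total variation if and only if
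\[
\frac{m^2}{n}\left(D+\frac1K+\frac{(\log n)^d}{K^2}\right)\to0,
\]
where $D$ is the Kullback--Leibler divergence of a single synthetic point from the true distribution. For $d\ge2$ this refers to the original SMOTE pseudocode, which interpolates each attribute separately. With a common interpolation weight, one synthetic point is already detectable. The criterion shows that a fixed $K$ is the worst possible choice in order of magnitude. For a smooth density on an interval, taking $K\approx\sqrt n$ raises the threshold for $m$ from $\sqrt{n/\log n}$ to $n^{3/4}$. For H\"older densities of order at most $1/2$, no procedure of any kind has a threshold of larger order than tuned SMOTE.
\end{abstract}

\section{Introduction}

When one class is rare, a common remedy is to manufacture additional examples of it. The standard tool is SMOTE \cite{Chawla}, which places each new point between an observation and one of its $K$ nearest neighbors. The new points are merged with the old ones, and the result is given to software designed for independent observations.

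Kamalov, Sulieman and Pedrycz \cite{KSP} recently sought a theoretical justification for this practice. They showed that, on the real line, a synthetic point $Z$ approaches the observation from which it was generated, so that its law approaches the true one. They also simulated the Kullback--Leibler (KL) divergence between the two laws and recommended using a single neighbor.

Convergence of one point does not tell us whether the augmented data may be treated as real. An exact copy of an observation has exactly the right distribution, but a data set containing that copy is exposed at once. What matters is the joint law of all real and synthetic points. If this law is close in total variation to that of an i.i.d.\ sample, then every downstream algorithm behaves almost as it would on real data.

In this paper we find the exact condition for that to happen. We obtain the following results.

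\begin{enumerate}
\item \textbf{A Sharp Threshold:} The augmented sample passes for real if and only if $m$ is of smaller order than
\[
m^*=\sqrt n\,\Big(D+\frac1K+\frac{(\log n)^d}{K^2}\Big)^{-1/2},
\]
where $D$ is the KL divergence of one synthetic point (Theorem~\ref{thm:main}). This holds for every $K$, in every dimension, and for each individual density bounded above and below on the cube. No smoothness is assumed.

\item \textbf{Augmentation Without Sample Splitting:} An accurate generator that reacts little to the deletion of one observation can hide its output inside its own training set (Theorem~\ref{thm:stable}). This result is not specific to SMOTE.

\item \textbf{The Best Number of Neighbors:} Bounded $K$ gives the smallest possible order of $m^*$. For smooth densities the best choice is $K\asymp n^{1/(d+1)}$, which gives $m^*\asymp n^{(d+2)/(2d+2)}$ (Corollary~\ref{cor:K}).

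\item \textbf{Optimality of SMOTE:} On H\"older classes of order $s\le1$, tuned SMOTE has the optimal threshold among all procedures exactly when $s\le1/2$ (Theorem~\ref{thm:opt}).
\end{enumerate}

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:main} states and proves the threshold, Section~\ref{sec:K} treats the choice of $K$, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Background}
\label{sec:lit}

Elreedy, Atiya and Kamalov \cite{Elreedy} derived the density of one SMOTE point. Sakho, Malherbe and Scornet \cite{Sakho} proved that its law converges to the true one when $K/n\to0$. They also showed that default SMOTE asymptotically copies the data and that its density vanishes at the boundary of the support. They advocated tuning $K$, but found no rule for choosing it as a function of $n$. Ahmad et al.\ \cite{Ahmad} and Xia and Klusowski \cite{Xia} bounded the excess risk of classifiers trained on SMOTE output. None of these works compares the joint law of the augmented sample with that of a real sample.

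Two versions of SMOTE must be distinguished. The pseudocode in \cite{Chawla} draws a new uniform weight for each attribute. The verbal description in the same paper, and most later work, uses one weight for all attributes. For $d=1$, the setting of \cite{KSP}, the versions coincide. For $d\ge2$, a common weight produces three collinear points, which a sample from a density almost surely does not contain. Ganev et al.\ \cite{Ganev} turned this fact into a privacy attack. It settles our question for that version, since the total variation distance equals one as soon as $m\ge1$. We therefore study the version in the pseudocode.

Enlarging a sample undetectably is the \emph{sample amplification} problem of Axelrod, Garg, Sharan and Valiant \cite{AGSV}. The closest result to ours is due to Axelrod et al.\ \cite{AGHSV}. They showed that a density estimator with $\chi^2$ risk $\alpha^2$ allows about $\sqrt n/\alpha$ points to be added. Their procedure fits the estimator on one part of the data and shuffles the new points into the other part, and the proof uses the independence of the two parts. SMOTE uses every observation in both roles, so their theorem does not apply to it. Moreover, its density given the data has infinite $\chi^2$ risk.

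Our proofs use several classical ideas: Lindeberg's replacement method, averaging over subsamples, Stone's cone argument \cite{Stone}, and a leave-one-out covariance calculation in the style of Devroye and Wagner \cite{DW}. We also use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. If $T$ is a square integrable function of independent variables, and $T^{(l)}$ results from resampling the $l$-th of them, then
\begin{equation}
\label{es}
\Var T\le\tfrac12\sum_lE(T-T^{(l)})^2=\sum_lE(T-T^{(l)})_+^2 .
\end{equation}

\section{Main Results}
\label{sec:main}

Let $X$ have law $\mu$ and density $f$ on $\Omega=[0,1]^d$, where $0<a\le f\le b$, and put $f=0$ outside $\Omega$. Let $X_1,X_2,\dots$ be independent copies of $X$. Distances are Euclidean. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive constants that depend only on $d,a,b$, and on the H\"older parameters of $f$ when these are assumed. Throughout, $n$ exceeds such a constant.

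\begin{algorithm}
\caption{SMOTE-$K$}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Points $X_1,\dots,X_n$ and an integer $1\le K\le n-1$
\State Pick a seed $X_i$ uniformly from the input
\State Pick a partner $X_j$ uniformly from the $K$ other points nearest to $X_i$
\State Draw $\lambda$ uniformly from $[0,1]^d$
\State \textbf{Return} $Z=X_i+\lambda\circ(X_j-X_i)$, where $\circ$ is the coordinatewise product
\end{algorithmic}
\end{algorithm}

Run Algorithm~\ref{alg} independently $m$ times on the same input. The \emph{augmented sample} is the list $X_1,\dots,X_n,Z_1,\dots,Z_m$ in uniformly random order. Let $\varepsilon$ be the total variation distance between its law and $\mu^{\otimes(n+m)}$. Let $f_Z$ be the unconditional density of $Z$, and put
\[
D=\int f_Z\log\frac{f_Z}{f},\qquad
\sigma^2=D+\frac1K+\frac{(\log n)^d}{K^2},\qquad
\theta=\frac{m\sigma}{\sqrt n}=\frac m{m^*}.
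\]

\begin{theorem}
\label{thm:main}
For all $1\le K\le n-1$ and $1\le m\le n$,
\[
\Big(\frac{\theta}{C+\theta}\Big)^2\le\varepsilon\le C\theta .
\]
For $m>n$ we have $\varepsilon\ge1/4$. Hence, for arbitrary sequences $m=m_n$ and $K=K_n$, we have $\varepsilon\to0$ if and only if $\theta\to0$.
\end{theorem}

Each term of $\sigma^2$ corresponds to a trace left by SMOTE. The first is the bias of a single point. The second arises because new points are added where the sample happens to be dense. The third arises because a new point and its two parents sometimes form an unusually tight triple. The upper bound says that no other trace reveals the synthetic points any earlier, up to a constant factor in $m$.

\subsection{A single synthetic point}

Write $L=\log n$, $h=(K/n)^{1/d}$ and $v(w)=\prod_k|w_k|$. Let $\varphi_{xy}$ be the uniform density on the axis-parallel box with opposite corners $x$ and $y$, and abbreviate $\varphi_{ij}=\varphi_{X_iX_j}$.

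It is convenient to have one spare observation. Within the sample $X_1,\dots,X_{n+1}$, let $N(i)$ index the $K$ nearest neighbors of $X_i$, let $i^+$ index its $(K+1)$-th nearest neighbor, and put $R_i=|X_i-X_{i^+}|$. Let $Z^+$ be drawn from $\varphi_{11^+}$.

For $x\in\Omega$ and $r\le\sqrt d$ we have $\mu(B(x,r))\ge cr^d$. Markov's inequality for $2^{-\Bin(n',p)}$, together with $u\le u^{1/K}$ on $[0,1]$, gives
\begin{equation}
\label{bin}
P(\Bin(n',p)\le K)\le\min\{2^Ke^{-n'p/2},\ 2e^{-n'p/(2K)}\}.
\end{equation}
Put $\rho=C_0((K+L)/n)^{1/d}$ with a large constant $C_0$, and let $\mathcal E=\{\max_iR_i\le\rho\}$. It follows that
\begin{equation}
\label{rad}
P(R_i>r\mid X_i)\le2e^{-c(r/h)^d},\qquad P(\mathcal E^c)\le n^{-20d}.
\end{equation}

\begin{lemma}
\label{lem:one}
\begin{enumerate}
\item[(a)] We have $f_Z\le C$, $D\asymp\int(f_Z-f)^2$ and $h\lesssim D\lesssim1$.
\item[(b)] If $f$ is H\"older of order $s\in(0,1]$ on $\Omega$, then $D\lesssim h^{\min(2s,1)}+1/K$.
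\item[(c)] For every measurable $y:\Omega\to[0,1]$, we have $E\,y(Z^+)\lesssim\int y+h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\beta(p)=\frac{n-1}KP(\Bin(n-2,p)\le K-1)$, extended by zero to $p>1$, is a nonincreasing probability density. Conditioning on the seed and its partner, as in \cite{Elreedy,Sakho}, we obtain
\begin{equation}
\label{dens}
f_Z(z)=\int_{\mathbb R^d}\int_{[0,1]^d}f(x)f(x+w)\,\beta\big(\mu(B(x,|w|))\big)\,d\lambda\,dw,
\qquad x=z-\lambda\circ w .
\end{equation}

(a) By \eqref{bin}, the integrand is at most $Ch^{-d}e^{-c(|w|/h)^d}$. Since $x$ and $x+w$ must lie in $\Omega$, it vanishes unless $\lambda_1$ lies in an interval of length $\min(1,z_1/|w_1|)\le(z_1/|w_1|)^{1/2}$. Hence
\[
f_Z(z)\lesssim\min\{1,(z_1/h)^{1/2}\}.
\]
On bounded intervals, $u\log u-u+1\asymp(u-1)^2$, so $D\asymp\int(f_Z-f)^2\lesssim1$. On the slab $\{z_1\le ch\}$ we have $f_Z\le a/2$, so $D\gtrsim h$.

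(b) Let $t$ be the distance from $z$ to $\partial\Omega$, and put $r=\min(\rho,t/2)$. Let $f_-$ and $f_+$ be the infimum and supremum of $f$ on $B(z,2r)$, and let $\eta=\int_{cr^d}^\infty\beta$. Since $\beta$ is monotone, the part of \eqref{dens} with $|w|\le r$ lies between $(1-\eta)f_-^2/f_+$ and $f_+^2/f_-$. The remaining part is at most $C\eta$. By \eqref{bin}, $\eta\lesssim1/n+e^{-c(t/h)^d}$. Therefore
\[
|f_Z(z)-f(z)|\lesssim\rho^s+1/n+e^{-c(t/h)^d},
\]
and $D\lesssim\rho^{2s}+h$. If $K\ge L$, then $\rho\lesssim h$. Otherwise $\rho^{2s}\lesssim1/L\le1/K$.

(c) By \eqref{rad}, the ball $B(X_1,R_1)$ leaves $\Omega$ with probability $O(h)$. On the complementary event, $Z^+$ has a subprobability density of the form \eqref{dens}. There $\beta$ is replaced by the probability density $\beta^+(p)=nP(\Bin(n-1,p)=K)$, and the integral is restricted to $B(x,|w|)\subset\Omega$.

Write $w=r\nu$ with $|\nu|=1$, and fix $\lambda$ and $\nu$. The balls $B_r=B(z-r\lambda\circ\nu,r)$ increase with $r$, because $|\lambda\circ\nu|\le1$. As long as they lie in $\Omega$, we therefore have $\frac d{dr}\mu(B_r)\ge cr^{d-1}$ almost everywhere. Over this range, $\int\beta^+(\mu(B_r))r^{d-1}dr\le C$. So the subprobability density is bounded by a constant.
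\end{proof}

\subsection{Deleting an observation}

A \emph{generator} is a symmetric measurable rule that assigns a probability distribution $g$ to every $n$-point sample. The SMOTE generator is the average of $\varphi_{xy}$ over the $nK$ possible pairs of a seed $x$ and a partner $y$. For any generator, let $G_l$ be its value on $X_1,\dots,X_{n+1}$ with $X_l$ deleted, and put
\[
\bar G=\frac1{n+1}\sum_lG_l,\qquad V=\sum_l|G_l-\bar G|.
\]
If $T_l$ is a real functional of $G_l$, and $\bar T$ is the average of the $T_l$, then \eqref{es} reads
\begin{equation}
\label{jack}
\Var T_1\le\frac n2E(T_1-T_2)^2=E\sum_l(T_l-\bar T)^2 .
\end{equation}
For SMOTE we also define
\[
G^\circ=\frac1{(n+1)K}\sum_i\sum_{j\in N(i)}\varphi_{ij},\qquad G^+=\frac1{n+1}\sum_i\varphi_{ii^+},
\]
\[
O_l=\sum_{j\in N(l)}\varphi_{lj}+\sum_{i:\,l\in N(i)}\varphi_{il},\qquad I_l=\sum_{i:\,l\in N(i)}\varphi_{ii^+}.
\]
Deleting $X_l$ removes the terms of $O_l$ and brings in those of $I_l$.

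\begin{lemma}
\label{lem:del}
The following hold for SMOTE. They remain true if each $\varphi_{xy}$ is replaced by any probability measure, on any fixed space, that depends only on $(x,y)$.
\begin{enumerate}
\item[(a)] The averages of $I_l$ and $O_l$ over $l$ are $KG^+$ and $2KG^\circ$, and
\[
nK(G_l-\bar G)=(I_l-KG^+)-(O_l-2KG^\circ).
\]
\item[(b)] The sums $I_l$ and $O_l$ have at most $CK$ terms. Moreover, $\|G_l-\bar G\|_1\le C/n$, $\bar G\ge G^\circ/2$ and $V\le3G^++12\bar G$.
\item[(c)] Let $\xi_1,\dots,\xi_m$ be drawn independently from $g$ given $X_1,\dots,X_n$, where $m\le n$. For bounded $y$,
\[
\Var\sum_jy(\xi_j)\lesssim m\,E\int y^2\,d(\bar G+G^+).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The two averages follow by counting. Averaging the identity $nKG_l=(n+1)KG^\circ-O_l+I_l$ gives (a), and also $n\bar G=(n-1)G^\circ+G^+$.

Cover $\mathbb R^d$ by $C$ cones with apex $X_l$ and angular diameter less than $\pi/3$. If $x$ and $x'$ lie in one cone and $x'$ is nearer to $X_l$, then $|x-x'|<|x-X_l|$. Hence at most $K$ points in each cone have $X_l$ among their $K$ nearest neighbors. This bounds the number of terms, and the $L^1$ bound follows from (a). Also by (a), $V\le\frac{n+1}n(2G^++4G^\circ)$, which completes (b).

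The variance in (c) is at most $mE\int y^2d\bar G+m^2\Var\int y\,dg$. By \eqref{jack} and the Cauchy--Schwarz inequality, $\Var\int y\,dg\le\frac CnE\int y^2dV$. Now apply (b).
\end{proof}

\subsection{General generators}

Put $\Psi(u,q)=u^2/(q+|u|)$ for $q\ge0$, with $\Psi(0,0)=0$. This function is jointly convex, because it is the perspective of the convex function $u^2/(1+|u|)$. We first need a linearization of product densities.

\begin{lemma}
\label{lem:prod}
Let $p,q$ be probability densities and $t\ge0$ an integer. For an integrable function $r$, put $\Lin r(z_1,\dots,z_t)=\sum_jr(z_j)\prod_{k\ne j}q(z_k)$.
\begin{enumerate}
\item[(a)] If $r=r_1+r_2$ and $\int r=0$, then $\|\Lin r\|_1\le\big(t\int r_1^2/q\big)^{1/2}+2t\|r_2\|_1$.
\item[(b)] We have $\|p^{\otimes t}-q^{\otimes t}-\Lin(p-q)\|_1\le10\,t\int\Psi(p-q,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $r=(r_1-q\int r_1)+(r_2-q\int r_2)$. Under $q^{\otimes t}$, the ratio $\Lin(r_1-q\int r_1)/q^{\otimes t}$ is a sum of $t$ independent centered variables, each of variance at most $\int r_1^2/q$. For the other part, use the triangle inequality.

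(b) Let $\delta=\int(p-2q)_+$ and $p'=\min(p,2q)+\delta q$. Then $p'$ is a probability density, and
\[
\delta\le\int\Psi(p-q,q),\qquad
\chi:=\int\frac{(p'-q)^2}q\le\int\frac{\min(p-q,q)^2}q\le2\int\Psi(p-q,q).
\]
Since $\|p-p'\|_1\le2\delta$, replacing $p$ by $p'$ changes the norm in (b) by at most $4t\delta$. If $t\chi\le1$, expand $(p'/q)^{\otimes t}$ into orthogonal terms in $L^2(q^{\otimes t})$. This bounds the new norm by $((1+\chi)^t-1-t\chi)^{1/2}\le t\chi$. If $t\chi>1$, the new norm is at most $2+\sqrt{t\chi}\le3t\chi$.
\end{proof}

\begin{theorem}
\label{thm:stable}
Let $f$ be any positive probability density on a measure space. Let $1\le m\le n$ and $A\ge1$, and suppose that a generator of densities satisfies
\begin{enumerate}
\item[(i)] $\|G_l-\bar G\|_1\le A/n$ almost surely;
\item[(ii)] $E\int(G_1-f)^2/f\le\alpha^2$;
\item[(iii)] $E\sum_l\int\big[(G_l-\bar G)^2/f+\Psi(G_l-\bar G,\bar G)\big]\le\alpha^2$;
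\item[(iv)] $E\int(V-\Lambda\bar G)_+\le\alpha^2$, where $\Lambda=An/m$.
\end{enumerate}
Shuffle $n$ i.i.d.\ observations from $f$ with $m$ conditionally independent points from the generator trained on them. The result is within total variation distance $15Am\alpha/\sqrt n$ of $f^{\otimes(n+m)}$.
\end{theorem}

\begin{proof}
Extend the generator to larger samples by averaging it over all $n$-point subsamples. For $n\le M\le n+m$, let $H_M$ be the law of $M$ real points shuffled with $t=n+m-M$ points generated from them. We must compare $H_n$ with $H_{n+m}=f^{\otimes(n+m)}$, and we do so one step at a time.

Fix $M>n$. Let $q$ be the extended generator on $X_1,\dots,X_M$, and let $p_i$ be its value with $X_i$ deleted. Then
\begin{equation}
\label{cancel}
\sum_{i=1}^M(p_i-q)=0 .
\end{equation}
Let $S$ be a uniformly random $(n+1)$-subset of the indices. Remove $i$ from $S$ if $i\in S$, and remove a random element otherwise. The result is uniform among the $n$-subsets that avoid $i$. Writing $g_S$ for the generator on the points indexed by $S$, we get
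\[
q=E_S\,g_S,\qquad p_i-q=E_S\big[\one\{i\in S\}(g_{S\setminus i}-g_S)\big].
\]
By Jensen's inequality, (i)--(iv) remain true with $p_i$ and $q$ in place of $G_l$ and $\bar G$. For the rest of the proof, $V=\sum_i|p_i-q|$.

The law $H_M$ is obtained by shuffling the density $f^{\otimes M}(x)q^{\otimes t}(z)$. Put $U_i=p_i(X_i)/f(X_i)-1$. In $H_{M-1}$, first insert one synthetic point at a random position among the real ones. This shows that $H_{M-1}$ is obtained by shuffling the density $f^{\otimes M}(x)\frac1M\sum_i(1+U_i)p_i^{\otimes t}(z)$. Consequently,
\begin{equation}
\label{step}
\|H_M-H_{M-1}\|_1\le E\Big|\frac1M\sum_iU_i\Big|+E\Big\|\frac1M\sum_i(1+U_i)(p_i^{\otimes t}-q^{\otimes t})\Big\|_1 .
\end{equation}

\subsubsection*{The first term}
Let $E_i$ denote integration over $X_i$. Then $E_iU_i=0$ and $EU_i^2\le\alpha^2$. For $i\ne j$,
\begin{align*}
E[U_iU_j]&=E[(U_i-E_jU_i)(U_j-E_iU_j)]\\
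&\le E(U_i-E_jU_i)^2=\frac12E\int\frac{(p_i-p_j)^2}f\le\frac{2\alpha^2}M .
\end{align*}
The second equality holds because $p_i$ and $p_j$ are independent copies given the other $M-2$ points. The last step uses (iii). So the first term of \eqref{step} is at most $\sqrt3\,\alpha/\sqrt n$.

\subsubsection*{The second term}
Let $u_i=\min(U_i,1)\in[-1,1]$. We have $0\le U_i-u_i\le U_i^2$ and $\|p_i^{\otimes t}-q^{\otimes t}\|_1\le Am/n$. Hence replacing $U_i$ by $u_i$ costs at most $Am\alpha^2/n$. By Lemma~\ref{lem:prod}(b) and (iii), replacing each $p_i^{\otimes t}-q^{\otimes t}$ by $\Lin(p_i-q)$ then costs at most $20m\alpha^2/n$. In view of \eqref{cancel}, what remains is $E\|\Lin r\|_1$, where
\[
r=\frac1M\sum_iu_i(p_i-q).
\]
Let $r_1=r\one\{V\le2\Lambda q\}$ and $r_2=r-r_1$. The Cauchy--Schwarz inequality and $|u_i|\le1$ give
\[
\frac{r_1^2}q\le\frac{2\Lambda}{M^2}\sum_iu_i^2|p_i-q|,\qquad|r_2|\le\frac2M(V-\Lambda q)_+ .
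\]
Thus $E\int r_1^2/q\le2A^2\alpha^2/(mn)$ and $E\|r_2\|_1\le2\alpha^2/n$. By Lemma~\ref{lem:prod}(a),
\[
E\|\Lin r\|_1\le\sqrt2A\alpha/\sqrt n+4m\alpha^2/n .
\]

Now sum \eqref{step} over the $m$ steps, and put $\vartheta=m\alpha/\sqrt n$. The total variation distance, which is half the $L^1$ distance, is at most $2A\vartheta+13A\vartheta^2$. This proves the claim for $\vartheta\le1$, and the claim is trivial otherwise.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:main}}

We may assume that $\theta\le1$. By Lemma~\ref{lem:one}(a),
\begin{equation}
\label{sig}
\sigma^2\gtrsim h+1/K+L^d/K^2\ge n^{-1/(d+1)} .
\end{equation}

Very thin boxes make the second moments infinite, so we thicken them. Enlarge every side of a box that is shorter than $n^{-4}$ to an interval of length $n^{-4}$ inside $[0,1]$, by a fixed rule. This changes the generator only if two observations are within $n^{-4}$ in some coordinate. That event has probability $O(n^{-2})$, whereas $\theta\ge1/n$. It therefore suffices to verify (i)--(iv) for the thickened generator, with $A=C$ and $\alpha=C\sigma$. In this subsection, $\varphi_{xy}$ denotes the thickened density. Condition (i) is part of Lemma~\ref{lem:del}(b).

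\subsubsection*{Step 1: The neighbor of rank $K+1$}
We show that $W=E\int(G^+)^2$ satisfies
\begin{equation}
\label{W}
W\lesssim L^d\quad\text{for all }K,\qquad W\lesssim1+L^d/K\quad\text{for }K\le n^{3/4}.
\end{equation}
The uniform densities on two intervals $I\ni x_k$ and $I'\ni x_k'$ have inner product at most $1/\max(|I|,|I'|)$. It vanishes unless $|x_k-x_k'|\le2\max(|I|,|I'|)$. Hence
\begin{equation}
\label{overlap}
\int\varphi_{xy}\varphi_{x'y'}\le\prod_k\min\Big\{\frac2{|x_k-x_k'|},\ \frac1{|x_k-y_k|},\ n^4\Big\}.
\end{equation}
Expand $(G^+)^2$ as a sum over $(i,j)$, and separate the terms with $j\in\{i,i^+\}$. This gives
\begin{equation}
\label{Wsplit}
W\le\frac2nE\|\varphi_{11^+}\|_\infty+E\Big[\int\varphi_{11^+}\varphi_{22^+};\ 1^+\ne2\Big].
\end{equation}
We have $\|\varphi_{11^+}\|_\infty\le\sum_{j\ne1}\|\varphi_{1j}\|_\infty$ and $E\|\varphi_{12}\|_\infty\lesssim L^d$. Together with \eqref{overlap}, this proves the first bound in \eqref{W}.

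Now let $K\le n^{3/4}$, so that $\rho\le1/2$. Both integrands in \eqref{Wsplit} are at most $n^{4d}$, so we may restrict them to $\mathcal E$.

Fix $x\in\Omega$. Let $Y_k$ be its $k$-th nearest neighbor among $n'\in\{n-1,n\}$ observations, and put $R=|Y_k-x|$. Given $R\le1/2$, the point $Y_k$ has density proportional to $f$ on a sphere, at least one orthant of which lies in $\Omega$. So the direction of $Y_k-x$ has a bounded density given $R$. For $0<\delta\le1/2$, polar coordinates and the identity $\int_{[-1,1]^d}v^{\delta-1}=(2/\delta)^d$ show that $v^{\delta-1}$ has average $O(\delta^{-d})$ on the unit sphere. Finally, $R^d\gtrsim\mu(B(x,R))$, and the latter has the $\mathrm{Beta}(k,n'+1-k)$ law. Its moment of order $-1/2$ is $O(\sqrt{n/k})$, and for $k\ge2$ its moment of order $-1$ is $n'/(k-1)$. We conclude that
\begin{align}
E[v(Y_k-x)^{-1/2};\,R\le\tfrac12]&\lesssim\sqrt{n/K},&&k\in\{K,K+1\},\label{half}\\
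E[v(Y_k-x)^{\delta-1};\,R\le\tfrac12]&\lesssim\delta^{-d}n/K,&&k=K+1.\label{full}
\end{align}

We have $\|\varphi_{xy}\|_\infty\le n^{4d\delta}v(x-y)^{\delta-1}$. Taking $\delta=1/L$ in \eqref{full} bounds the first term of \eqref{Wsplit} by $CL^d/K$. By \eqref{overlap}, the second integrand is at most
\[
C\,\one\{|X_1-X_2|\le3\rho\}\,v(X_1-X_2)^{-1/2}\,v(X_1-X_{1^+})^{-1/2}
\]
on $\mathcal E$. If $1^+\ne2$, then $X_{1^+}$ is the $K$-th or $(K+1)$-th nearest neighbor of $X_1$ among $X_3,\dots,X_{n+1}$. Both of these points are independent of $X_2$ given $X_1$. By \eqref{half}, the second term of \eqref{Wsplit} is thus $O(\rho^{d/2}\sqrt{n/K})=O(1+L/K)$. This proves \eqref{W}.

\subsubsection*{Step 2: Stability in $L^2$ and condition (ii)}
By Lemma~\ref{lem:del}(a), $\sum_l(G_l-\bar G)^2\le(nK)^{-2}\sum_l(I_l^2+O_l^2)$. Since $I_l\le(n+1)G^+$, we have $\sum_lI_l^2\le(n+1)^2K(G^+)^2$.

On $\mathcal E$, we have $O_1\le2\sum_{j\ne1}\varphi_{1j}\one\{|X_j-X_1|\le\rho\}$. The complement of $\mathcal E$ is again negligible. Since $\|\varphi_{xy}\|_2\le v(x-y)^{-1/2}$,
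\[
E\int O_1^2\lesssim nL^d+n^2\Big(\int_{|w|\le\rho}v(w)^{-1/2}dw\Big)^2\lesssim nL^d+n^2\rho^d\lesssim n(L^d+K).
\]
It follows that
\begin{equation}
\label{L2}
E\sum_l\int(G_l-\bar G)^2\lesssim\frac WK+\frac1K+\frac{L^d}{K^2}\lesssim\sigma^2 .
\end{equation}
The last step uses \eqref{W}, and the fact that $L^d/K\lesssim h$ when $K>n^{3/4}$.

By \eqref{jack} and \eqref{L2}, $E\int(G_1-EG_1)^2\lesssim\sigma^2$. The inequality $\varphi_{xy}(z)\le v(x-z)^{-1/2}v(y-z)^{-1/2}$ gives $EG_1(z)\le nE\varphi_{12}(z)\le Cn$. Since $\|EG_1-f_Z\|_1\lesssim n^{-2}$, we get $\int(EG_1-f_Z)^2\lesssim1/n$. Finally, $\int(f_Z-f)^2\lesssim D$. These three bounds prove (ii).

\subsubsection*{Step 3: Holes and condition (iii)}
Let $z$ have distance at least $h$ from $\partial\Omega$, and let $\eta>0$ be a small constant. By Chernoff's bound, the following hold with probability at least $1-Ce^{-cK}$. Each of the two cubes $z\pm(0,\eta h)^d$ contains at least $cK$ observations, and the ball $B(z,3\sqrt d\,\eta h)$ contains at most $K$.

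On this event, every observation $y$ in the second cube is among the $K$ nearest neighbors of every observation $x$ in the first, and $\varphi_{xy}(z)\ge(2\eta h)^{-d}$. Hence $\bar G(z)\ge G^\circ(z)/2\ge c_0$ for a constant $c_0>0$.

Let $\mathcal H=\{z\in\Omega:\bar G(z)<c_0\}$, and recall that $V\le3G^++12\bar G$. By Lemma~\ref{lem:one}(a) and (c), the expected integral of $V$ over the boundary layer of width $h$ is $O(h)$, since thickening adds only $O(n^{-2})$. On the rest of $\mathcal H$, use $V\le3G^++12c_0$ and the Cauchy--Schwarz inequality. We obtain
\begin{equation}
\label{holes}
E\int_{\mathcal H}V\lesssim h+e^{-cK}(1+\sqrt W)\lesssim h+L^d/K^2\lesssim\sigma^2 .
\end{equation}
Since $\sum_l\Psi(G_l-\bar G,\bar G)\le V\one_{\mathcal H}+c_0^{-1}\sum_l(G_l-\bar G)^2$, condition (iii) follows from \eqref{L2} and \eqref{holes}.

\subsubsection*{Step 4: Condition (iv)}
The integral over $\mathcal H$ is controlled by \eqref{holes}. Take $A\ge24$, so that $\Lambda\ge24$. Outside $\mathcal H$,
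\begin{equation}
\label{tail}
(V-\Lambda\bar G)_+\le(3G^+-c_0\Lambda/2)_+\lesssim\frac mn(G^+)^2 .
\end{equation}
As $m/n\le1/(\sigma\sqrt n)$, it suffices to have $W\lesssim\sigma^3\sqrt n$. For $K>n^{3/4}$ this holds because $\sigma^3\sqrt n\gtrsim n^{1/8}$. For $K\le n^{3/4}$, note from \eqref{sig} that $L^d/K\lesssim\sigma^2n^{1/4}\lesssim\sigma^3\sqrt n$. By \eqref{W}, we then only need $\sigma^2\gtrsim n^{-1/3}$. This follows from \eqref{sig}, unless $d=1$ and $n^{1/3}\le K\le n^{2/3}$.

In this remaining case, Chernoff's bound gives $\min_iR_i\ge ch$ with probability at least $1-1/n$. If $z$ lies between $X_i$ and $X_{i^+}$, then $X_i$ is one of the $K+1$ observations closest to $z$ on its side. Hence $G^+\le2(K+1)/(cnh)\le C$ almost everywhere on this event. The middle expression in \eqref{tail} then vanishes if $A$ is a large constant. The exceptional event contributes $O(1/n)$, because $\int V\le15$.

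This proves (iv), and Theorem~\ref{thm:stable} gives $\varepsilon\le C\theta$. \qed

\subsection{The lower bound in Theorem~\ref{thm:main}}

No synthetic point has a smaller first coordinate than all the real points. Choose $t$ with $\mu(x_1>t)^n=1/2$. The event that every first coordinate exceeds $t$ has probability $1/2$ for the augmented sample. For a real sample of size $n+m>2n$, it has probability at most $1/4$. This settles the case $m>n$, in which also $\theta\ge1$.

For $m\le n$ we construct three tests and evaluate them by the following lemma.

\begin{lemma}
\label{lem:test}
Let $U,U'$ be real random variables with $EU'-EU=\delta>0$, and put $\zeta=\delta^2/(\Var U+\Var U')$. Then
\[
\gamma:=\sup_t\,[P(U'>t)-P(U>t)]\ge\frac\zeta{\zeta+16}.
\]
\end{lemma}

\begin{proof}
We have $\delta=\int[P(U'>t)-P(U>t)]\,dt$. Bound the integrand by $\gamma$ between the two means. Elsewhere, use the smaller of $\gamma$ and Chebyshev's bound. This gives $\delta\le\gamma\delta+2\sqrt{\gamma\Var U}+2\sqrt{\gamma\Var U'}$, and so $(1-\gamma)^2\zeta\le8\gamma$. Chebyshev's inequality at the midpoint of the means gives $(1-\gamma)\zeta\le4$. Using the first bound if $\gamma\le1/2$ and the second otherwise, we get $(1-\gamma)\zeta\le16\gamma$.
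\end{proof}

Below, $U$ is a symmetric statistic of a real sample of size $n+m$. The variable $U'$ is the same statistic of the augmented sample, or a lower bound for it. Thus $\varepsilon\ge\zeta/(\zeta+16)$. Write $\theta^2=\theta_1^2+\theta_2^2+\theta_3^2$, where
\[
\theta_1^2=\frac{m^2D}n,\qquad\theta_2^2=\frac{m^2}{nK},\qquad\theta_3^2=\frac{m^2L^d}{nK^2}.
\]

\subsubsection*{Test 1: Bias}
Sum the bounded function $y=f_Z/f-1$ over the sample. For real data, the mean is zero and the variance is $O(nD)$. For augmented data, the mean is $m\int y^2f\asymp mD$. By Lemmas~\ref{lem:del}(c) and~\ref{lem:one}, the variance is $O(nD+m(D+h))=O(nD)$. Hence $\zeta\gtrsim\theta_1^2$.

\subsubsection*{Test 2: Clustering, for $L^d<K\le\sqrt n$}
In this range, $\rho\asymp h\to0$. Partition $\Omega$ into congruent cubes $Q$ with side between $\Gamma\rho$ and $2\Gamma\rho$, where $\Gamma$ is a large constant. Let $\mathbf r$ and $\mathbf s$ be the vectors of real and synthetic cell counts, and let $\pi=(\mu(Q))_Q$. Our statistic is
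\[
T=|\mathbf u|^2,\qquad\mathbf u=\mathbf r+\mathbf s-(n+m)\pi .
\]
For real data, its mean is $(n+m)(1-|\pi|^2)\le2n$.

Modify SMOTE so that it returns the seed whenever the partner is farther away than $\rho$. By \eqref{rad} and $T\le16n^2$, this changes the mean and variance of $T$ by $o(1)$. Let $\mathbf w$ be the vector of cell probabilities of $Z$ given the data, and put $F=n\mathbf w-\mathbf r$.

The vector $F$ is a sum over the $nK$ pairs of a seed $x$ and a partner $y$. Each term is $1/K$ times the difference between the cell probabilities of the new point and the indicator of the cell of $x$. The term vanishes unless $|x-y|\le\rho$ and $x$ is within $\rho$ of a cell wall. It involves only cells within $\rho$ of $x$.

If $X_l$ is replaced by $X_l'$, then at most $CK$ pairs appear or disappear. For each of them, $X_l$ or $X_l'$ is within $|x-y|$ of $x$. So $F$ changes by at most $C$ in $\ell^1$, and only on cells within $2\rho$ of $X_l$ or $X_l'$. It does not change at all unless one of these two points is within $2\rho$ of a wall. By \eqref{es}, $\tr\Cov F\le Cn/\Gamma$, with $C$ independent of $\Gamma$.

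\emph{Mean.} With probability at least $1-n^{-10}$, the $2\rho$-neighborhood of every cell contains at most $C_\Gamma K$ real points, and every $m\mathbf w_Q$ and $\mathbf s_Q$ is at most $C_\Gamma K$. This follows from Chernoff's bound, because $K\ge L$ and $n\mathbf w_Q$ is at most the number of real points in that neighborhood. In particular $E|\mathbf w|^2=o(1)$, and clearly $|\pi|^2=o(1)$. By the Cauchy--Schwarz inequality,
\[
\tr\Cov(\mathbf r,\mathbf w)=1-|\pi|^2+\tfrac1n\tr\Cov(\mathbf r,F)\ge1-o(1)-C\Gamma^{-1/2}.
\]
Moreover,
\[
ET\ge\tr\Cov(\mathbf r+\mathbf s)\ge n(1-|\pi|^2)+2m\tr\Cov(\mathbf r,\mathbf w)+m(1-E|\mathbf w|^2).
\]
For a large fixed $\Gamma$, the gap between the two means is therefore $\delta\ge m$.

\emph{Variance.} We use \eqref{es} with the inequality $(|x|^2-|x'|^2)_+\le2|\langle x,x-x'\rangle|$. Resampling the synthetic points given the data yields
\[
E\Var(T\mid X_1,\dots,X_n)\lesssim E\sum_Q\mathbf u_Q^2(\mathbf s_Q+m\mathbf w_Q)\lesssim K\,ET+1 .
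\]
The conditional mean of $T$ is $|\bar{\mathbf u}|^2+m-m|\mathbf w|^2$, where $\bar{\mathbf u}=\mathbf r+m\mathbf w-(n+m)\pi$. Resampling $X_l$ changes $\bar{\mathbf u}$ by at most $C$ in $\ell^1$, and only on cells within $2\rho$ of $X_l$ or $X_l'$. The same argument thus gives
\[
\Var|\bar{\mathbf u}|^2\lesssim K\,E|\bar{\mathbf u}|^2+1\le K\,ET+1 .
\]
Resampling $X_l$ changes $m|\mathbf w|^2$ by $O(1)$, so its variance is $O(n)$. Altogether, $\Var T\lesssim K(n+\delta)$. For real data, the same calculation gives $\Var T\lesssim Kn$. Hence
\[
\zeta\gtrsim\frac{\delta^2}{K(n+\delta)}\ge\frac{m^2}{K(n+m)}\gtrsim\theta_2^2 .
\]

\subsubsection*{Test 3: Tight triples, for $K\le L^d$}
Put $\ell_1=n^{-3/(2d)}$ and $\ell_2=n^{-5/(4d)}$. Let $\mathcal A$ be the set of $w$ with $\ell_1\le|w_k|\le\ell_2$ for all $k$. Then
\[
\int_{\mathcal A}v^{-1}\asymp L^d,\qquad\int_{\mathcal A}v^{-2}\lesssim n^{3/2}.
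\]
Our statistic is the sum, over ordered triples of distinct sample points, of
\[
\psi(x,y,z)=\tfrac1n\one\{y-x\in\mathcal A\}\,\varphi_{xy}(z).
\]
Let $T_M$ be its value on $M\le2n$ real points.

For three independent real points, $E\psi\lesssim\ell_2^d/n$ and $E\psi^2\lesssim L^d/n^2$. Integrating any one argument of $\psi$ against $\mu$ gives at most $CL^d/n$. The result vanishes unless the other two arguments are within $\ell_2$ in every coordinate. Group the covariances according to whether two triples share three, two or one points. This gives
\[
\Var T_M\lesssim n^3\frac{L^d}{n^2}+n^4\Big(\frac{L^d}n\Big)^2\ell_2^d+n^5\Big(\frac{L^d\ell_2^d}n\Big)^2\lesssim nL^d .
\]
Also $ET_{n+m}-ET_n\lesssim mn^2E\psi\lesssim mn^{-1/4}$.

On augmented data, the statistic is at least $U'=T_n+\sum_j\psi(\xi_j)$. Here $\xi_j$ is the triple formed by the seed of $Z_j$, its partner and $Z_j$ itself. If the two parents differ by $w$, then $\psi(\xi_j)=\one_{\mathcal A}(w)/(nv(w))$. Given two observations with difference in $\mathcal A$, the second is the nearest neighbor of the first with probability at least $1-Cn\ell_2^d\ge1/2$. Hence
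\[
E\psi(\xi_j)\gtrsim\frac nK\int_{\mathcal A}\frac1{nv}\asymp\frac{L^d}K\ge1 .
\]
The gap between $EU'$ and $ET_{n+m}$ is therefore at least $cmL^d/K$.

Apply Lemma~\ref{lem:del}(c) to the triples $\xi_j$, and bound the contribution of the partner by the sum over all other observations. This gives
\[
\Var\sum_j\psi(\xi_j)\lesssim mn\int_{\mathcal A}(nv)^{-2}\lesssim m\sqrt n .
\]
Since $K\le L^d$, we conclude that
\[
\zeta\gtrsim\frac{(mL^d/K)^2}{nL^d+m\sqrt n}\gtrsim\min(\theta_3^2,\theta_3).
\]

\subsubsection*{Combining the tests}
If $K\le L^d$, then $\theta_2\le\theta_3$, and we use Tests 1 and 3. If $L^d<K\le\sqrt n$, then $\theta_3\le\theta_2$, and we use Tests 1 and 2. If $K>\sqrt n$, then $1/K\le h\lesssim D$, so $\theta\asymp\theta_1$ and Test 1 suffices. In every case, one of the tests has $\zeta\gtrsim\theta^2/(1+\theta)$. By Lemma~\ref{lem:test},
\[
\varepsilon\ge\frac{\theta^2}{\theta^2+C(1+\theta)}\ge\Big(\frac\theta{C+\theta}\Big)^2 .
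\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Optimal Number of Neighbors $K$}
\label{sec:K}

The simulations in \cite{KSP} favor a single neighbor because they measure only the divergence of one point. Theorem~\ref{thm:main} shows that two further terms enter, and both favor large $K$.

\begin{corollary}
\label{cor:K}
The threshold $m^*=\sqrt n/\sigma$ has the following properties.
\begin{enumerate}
\item[(a)] If $K$ is bounded, then $m^*\asymp\sqrt{n/L^d}$. Every sequence $K\to\infty$, including $K=n-1$, gives a threshold of strictly larger order.
\item[(b)] For all $K$, we have $m^*\lesssim n^{(d+2)/(2d+2)}$.
\item[(c)] If $f$ is H\"older of order $1/2$ on $\Omega$, then
\[
m^*\asymp\begin{cases}
K\sqrt{n/L^d},&K\le L^d,\\
\sqrt{nK},&L^d\le K\le n^{1/(d+1)},\\
\sqrt n\,(n/K)^{1/(2d)},&K\ge n^{1/(d+1)}.
\end{cases}
\]
The order in (b) is then attained exactly when $K\asymp n^{1/(d+1)}$.
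\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from $D\lesssim1$, and part (b) from \eqref{sig}. In (c), Lemma~\ref{lem:one} gives $\sigma^2\asymp h+1/K+L^d/K^2$.
\end{proof}

We now compare SMOTE with arbitrary procedures. For $0<s\le1$, let $\mathcal F_s$ be the class of densities on $\Omega$ with $1/2\le f\le2$ and $|f(x)-f(y)|\le|x-y|^s$. An \emph{amplifier} is any randomized map from $n$ points to $n+m$ points, and it need not keep its input. Its \emph{error} is the supremum over $f\in\mathcal F_s$ of the total variation distance between its output and $f^{\otimes(n+m)}$. Put
\[
m_s=n^{\frac12+\frac s{2s+d}} .
\]
Part (a) below is a benchmark in the spirit of \cite{AGHSV}, where the case $s=d=1$ is treated. We include a short proof so that the comparison is self-contained.

\begin{theorem}
\label{thm:opt}
\begin{enumerate}
\item[(a)] If $m/m_s\to0$, some amplifier has error tending to zero. If $m/m_s\to\infty$, the error of every amplifier tends to one.
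\item[(b)] If $s\le1/2$, then SMOTE with $K\asymp n^{2s/(2s+d)}$ has error $O(m/m_s)$, so its threshold is optimal.
\item[(c)] If $s>1/2$, then for every $K$ the threshold of SMOTE is $O(m_{1/2})=o(m_s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (b), Lemma~\ref{lem:one}(b) gives $\sigma^2\lesssim n^{-2s/(2s+d)}$ uniformly on $\mathcal F_s$, and Theorem~\ref{thm:main} applies. Part (c) is Corollary~\ref{cor:K}(b). For (a), divide $\Omega$ into $J=k^d$ equal cubes $Q$, where $k=\lceil n^{1/(2s+d)}\rceil$.

\subsubsection*{Case $m/m_s\to0$}
Use the histogram as a generator. If $Q_l$ is the cell of $X_l$, then $G_l-\bar G=(\bar G-J\one_{Q_l})/n$. Hence $V\le4\bar G$ and $\sum_l(G_l-\bar G)^2\le2J\bar G/n$. Theorem~\ref{thm:stable} applies with $A=4$ and $\alpha^2\lesssim J/n+k^{-2s}\lesssim n/m_s^2$.

\subsubsection*{Case $m/m_s\to\infty$}
By discarding points, we may assume that $m\le n$. Let $\tau$ be uniform on $\{\pm1\}^J$. On each cell $Q$, put
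\[
f_\tau(x)=1+\eta\tau_Q\prod_j\sin(2\pi kx_j),\qquad\eta=ck^{-s}.
\]
For small $c$, these densities belong to $\mathcal F_s$. For a list $x$ of $M\le2n$ points, define the log posterior probability
\[
\iota_M(\tau,x)=\log\frac{f_\tau^{\otimes M}(x)}{\sum_{\tau'}f_{\tau'}^{\otimes M}(x)} .
\]
Write $\iota_M$ for its value on an i.i.d.\ sample from $f_\tau$. Reflecting the first coordinate within individual cells shows that the law of $\iota_M$ given $\tau$ does not depend on $\tau$. Changing one point changes $\iota_M$ by $O(\eta)$. By \eqref{es}, $\Var\iota_M\lesssim n\eta^2$.

Let $\bar f$ and $\bar\tau$ be the posterior means of $f_\tau$ and $\tau$ after $M$ observations. Then
\[
E\iota_{M+1}-E\iota_M=E\int f_\tau\log\frac{f_\tau}{\bar f}\gtrsim\frac{\eta^2}J\sum_QE(\tau_Q-\bar\tau_Q)^2\gtrsim\eta^2 .
\]
To justify the last step, flip one sign of $\tau$. The two laws of the sample have KL divergence $O(n\eta^2/J)$, which is at most $1/2$ for small $c$. By Pinsker's inequality, every guess of $\tau_Q$ is then wrong with probability at least $1/4$.

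Let an amplifier turn the sample $\mathbf X$ into $\mathbf Y$. The posterior of $\tau$ given $(\mathbf X,\mathbf Y)$ is $e^{\iota_n(\tau,\mathbf X)}$, so
\[
E\exp\big(\iota_{n+m}(\tau,\mathbf Y)-\iota_n(\tau,\mathbf X)\big)=1 .
\]
Hence $\iota_{n+m}(\tau,\mathbf Y)\le\iota_n+\xi$, where $\xi\ge0$ and $P(\xi>t)\le e^{-t}$. Apply Lemma~\ref{lem:test} to $U=\iota_n+\xi$ and $U'=\iota_{n+m}$. The error of the amplifier is at least $\zeta/(\zeta+16)$, where
\[
\zeta\gtrsim\frac{(cm\eta^2-1)^2}{n\eta^2+1}\asymp\Big(\frac m{m_s}\Big)^2\to\infty .\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:concl}

We have determined, up to constants, how many SMOTE points can be added to a sample before it ceases to look real. The answer depends on the density only through the KL divergence of one synthetic point. The dependence among the points contributes two explicit terms, and these reverse the usual advice on the number of neighbors. With a growing $K$, SMOTE supports polynomially more synthetic points than with its default setting, and for rough densities it is an optimal amplifier.

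The theorem also sets a limit. The threshold is always $o(n)$, so a minority class that has been doubled by SMOTE does not pass for an i.i.d.\ sample. Beyond the threshold SMOTE may still help a particular classifier, but guarantees for independent data no longer transfer automatically.

Our results for SMOTE assume a fixed dimension and a density bounded above and below on a cube. Theorem~\ref{thm:stable} has no such restriction, and it is a natural starting point for distributions with unbounded support and for other generators trained on the data they augment.

\end{document}
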